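\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\MA}{M_{\mathcal{A}}}
\newcommand{\MD}{M_{\mathcal{D}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tclq}{\mathrm{TCLQ}}

\title{The Transient Cost of Learning in Queueing Systems\\ via a Single Lyapunov Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler that has to learn its service rates builds up a backlog while it learns. Freund, Lykouris, and Weng measure this effect by the \emph{Transient Cost of Learning in Queueing} ($\tclq$). Their main result is that optimistic scheduling has a $\tclq$ of $\tilde O(1/\eps)$, where $\eps$ is the traffic slackness, in single-queue systems, multi-queue systems, and queueing networks. Their proof analyzes an early stage and a late stage by different methods.

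In this paper, we prove all three guarantees, for the same algorithms and with smaller constants, by one telescoping sum that is valid for every horizon. Our Lyapunov function is the squared norm of the queue lengths divided by a running total of confidence widths. The only outside tools are the Cauchy--Schwarz and Hoeffding inequalities. The argument also removes a factor $\sqrt N$ from the bounds for $N$ queues, which answers a question of those authors.
\end{abstract}

\section{Introduction}\label{sec:intro}
Call centers, wireless networks, and computing clusters often assign jobs to servers whose speeds are not known in advance. The speeds can be estimated only by using the servers, and each trial of a slow server leaves work behind that delays later jobs.

The simplest example has one queue and $K$ servers. A job arrives in each period with probability $\lambda$. The decision maker (DM) picks one server $k$, which completes a job with an unknown probability $\mu_k$. If the \emph{traffic slackness} $\eps=\max_k\mu_k-\lambda$ is positive, a DM who knows the rates keeps the time-averaged queue length at $O(1/\eps)$.

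Freund, Lykouris, and Weng \cite{FLW25} ask how much longer the time-averaged queue of a learning DM can be at the worst horizon, and call this quantity $\tclq$. Their main result bounds it by $\tilde O(1/\eps)$ for scheduling with upper confidence bounds. They prove this at three levels of generality: for \textsc{UCB} with a single queue, for \textsc{MaxWeight-UCB} with $N$ queues, and for \textsc{BackPressure-UCB} in networks. At each level, the proof splits the horizon into a \emph{learning} stage and a \emph{regenerate} stage. The learning stage needs a coupling or a drift theorem for the Euclidean norm, and passing from that norm to the total queue length costs a factor $\sqrt N$. This suggests two questions, the second of which is raised in \cite[Section 4.2]{FLW25}:

\emph{1. Can one elementary argument cover all horizons and all three models?}

\emph{2. Can the total queue length be bounded without losing the factor $\sqrt N$?}

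\subsection{Our contribution}

\paragraph{One inequality for all horizons (Lemma~\ref{lem:potential}).}
Let $z$ be the total amount by which the learning errors of the first $T$ periods exceed $\eps/2$. For a single queue, the regenerate-stage argument of \cite{FLW25} and our argument bound the time-averaged queue length by terms of order
\[
\frac1\eps+\frac{1}{\eps^{2}}\cdot\frac{z^2}{T}
\qquad\text{and}\qquad
\frac1\eps+\frac{1}{\eps}\cdot\frac{z^2}{T},
\]
respectively, if we ignore rare failures of the confidence intervals. The ratio $z^2/T$ is $\tilde O(K)$ uniformly in $T$. The first bound thus gives only $\tilde O(K/\eps^2)$, which is why a separate learning stage was needed. The second gives $\tilde O(K/\eps)$ at every horizon. We obtain it by dividing the usual quadratic Lyapunov function by the accumulated error before telescoping.

\paragraph{A short proof for all three models (Theorem~\ref{thm:main}).}
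We treat networks directly, and the other two models are special cases. Besides Lemma~\ref{lem:potential}, the proof consists of a one-period drift computation and a sum of confidence widths. The whole learning-stage analysis of \cite{FLW25} becomes unnecessary, including the coupling and the drift theorem imported from \cite{WXY23}. We also do without the comparison between peak and cumulative queue lengths, the second moment of the regret, and the rearrangement argument from combinatorial bandits.

\paragraph{Better dependence on the size of the system (Corollary~\ref{cor:flw}).}
Our inequality controls the total queue length itself, so the factor $\sqrt N$ never appears. Table~\ref{tab:compare} lists the resulting bounds.

\subsection{Related work}

\begin{table}[t]
\centering
\caption{Upper bounds on $\tclq$, up to constants and one logarithmic factor. There are $N$ queues and $K$ servers, at most $M$ servers work at once, and $\cD_k$ is the set of destinations of server $k$.}
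\label{tab:compare}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
paper & single queue & multi-queue & queueing network\\ \hline
\cite{FLW25} & $K/\eps$ & $\sqrt N M^2K/\eps$ & $\sqrt N M^2\sum_k|\cD_k|^2/\eps$\\ \hline
\textbf{This work} & $K/\eps$ & $MK/\eps$ & $M\sum_k|\cD_k|/\eps$\\ \hline
\end{tabular}
\end{table}

The closest work is \cite{FLW25}, to which the models, the metric, and the algorithms are due. We keep two ideas from its analysis. One is to disregard errors below $\eps/2$, as in the satisficing regret of \cite{RV22}. The other is to treat learning errors as a perturbation of the quadratic drift of \cite{TE92}, after trimming the comparison schedule so that it is feasible. Our Lemma~\ref{lem:drift} is a version of that computation. It is also noted in \cite[Appendix E.1]{FLW25} that the more involved method of \cite{KWAS15} would save a factor $M$; here this saving comes from Cauchy--Schwarz.

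Much of the literature on learning in queues studies queueing regret as time grows \cite{KSJS21,SSM21}, recently with contexts \cite{BL26} and with adversarial robustness \cite{LK26}. For several queues, \cite{YSY23} and \cite{HGH23} obtain time-averaged queue lengths of $O(1/\eps)$ as $T\to\infty$. To absorb queue-weighted errors into the negative drift, \cite{HGH23} and \cite{FLW25} use that a queue with bounded increments can be long at one time only if its cumulative length is large. Lemma~\ref{lem:potential} replaces this step.

Our tools have classical origins. Dividing an almost supermartingale by a predictable increasing process goes back to Robbins and Siegmund \cite{RS71}. Lemma~\ref{lem:potential} can be read as a discrete stochastic relative of Ou-Iang's inequality \cite{Ou57}; see \cite{Gei22} for other nonlinear stochastic Gronwall inequalities. The confidence bounds are those of \cite{ACF02}, and summing their widths by Cauchy--Schwarz is standard in bandit analysis (e.g., \cite{RV14}). What we add is the observation that this normalization yields the right power of $\eps$ at every horizon.

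\section{Model: queueing networks and their special cases}\label{sec:model}

\subsection{Model dynamics}
We use the network model of \cite[Section 5.1]{FLW25}. There is a set $\cN$ of $N$ queues and a set $\cK$ of $K$ servers. Server $k$ works on queue $n(k)$ and has a nonempty set of destinations $\cD_k\subseteq\cN\cup\{\perp\}$, where $\perp$ means leaving the system. We write $\cD_k^\circ=\cD_k\setminus\{\perp\}$. The vector of queue lengths at the start of period $t$ is $\Q(t)$, and $\Q(1)=\bm 0$.

The set of schedules $\Sigma\subseteq\{0,1\}^{\cK}$ is closed under switching servers off. In period $t$, the DM uses past observations to choose a schedule $\bm\sigma(t)$ from
\[
\Sigma_t=\Big\{\bm\sigma\in\Sigma:\ \sum_{k:\,n(k)=n}\sigma_k\le Q_n(t)\ \text{ for all } n\in\cN\Big\}.
\]
The arrival vector $\bm A(t)\in\{0,1\}^{\cN}$ has mean $\bm\lambda$. If server $k$ is selected, it completes a job with probability $\mu_k$ and sends it to one random destination in $\cD_k$. Let $S_k(t)$ indicate a completion, and let $R_{k,n}(t)$, with mean $r_{k,n}$, indicate a completion that is sent to queue $n$. The DM observes these outcomes for the selected servers. The arrival vector and the outcomes of the different servers are mutually independent, and are i.i.d.\ across periods. The queues evolve as
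\begin{equation}\label{eq:dynamics}
Q_n(t+1)=Q_n(t)+A_n(t)-\sum_{k:\,n(k)=n}\sigma_k(t)S_k(t)+\sum_{k\in\cK}\sigma_k(t)R_{k,n}(t).
\end{equation}
We let $\cF_t$ be generated by the history before period $t$ together with $\bm\sigma(t)$.

The system has \emph{traffic slackness} (at least) $\eps\in(0,1]$ if some distribution $\phi$ on $\Sigma$ satisfies
\begin{equation}\label{eq:slack}
\lambda_n+\eps\le\sum_{\bm\sigma\in\Sigma}\phi_{\bm\sigma}\Big(\sum_{k:\,n(k)=n}\sigma_k\mu_k-\sum_{k\in\cK}\sigma_kr_{k,n}\Big)\qquad\text{for all }n\in\cN .
\end{equation}
Let $M=\max_{\bm\sigma\in\Sigma}\sum_k\sigma_k$, and let $\MA\ge1$ be the largest possible number of arrivals in a period. By \eqref{eq:slack}, every queue has a server, so $\MA\le N\le K$ and $1\le M\le K$.

\paragraph{Special cases.} A \emph{multi-queue} system has $\cD_k=\{\perp\}$ for all $k$. A \emph{single-queue} system has, in addition, $N=1$ and $\Sigma=\{\bm\sigma:\sum_k\sigma_k\le1\}$. In that case \eqref{eq:slack} reads $\lambda+\eps\le\max_k\mu_k$.

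\subsection{Objective: bounding the transient cost of learning}
The $\tclq$ of a policy $\pi$ compares it with all non-anticipatory policies $\pi'$, which may know the rates:
\begin{equation}\label{eq:tclq}
\tclq(\pi)=\sup_{\pi'}\,\sup_{T\ge1}\ \frac1T\sum_{t=1}^T\E\big[\|\Q(t,\pi)\|_1-\|\Q(t,\pi')\|_1\big].
\end{equation}
With $\MD=\sum_k|\cD_k|^2$, Theorems 2, 3, and 4 of \cite{FLW25} state the following for all single-queue systems, multi-queue systems, and networks, respectively, with traffic slackness $\eps$:
\begin{align}
\tclq(\textsc{UCB})&\le\frac{323K+64K(\ln K+2\ln(1/\eps))}{\eps},\label{eq:flw-single}\\
\tclq(\textsc{MW-UCB})&\le\frac{\sqrt N\big(16\MA+2^{10}KM^2(1+\ln(\MA KM/\eps))\big)}{\eps},\label{eq:flw-multi}\\
\tclq(\textsc{BP-UCB})&\le\frac{\sqrt N\big(32\MA+2^{12}\MD M^2(1+\ln(\MA\MD M/\eps))\big)}{\eps}.\label{eq:flw-net}
\end{align}
Our goal is to prove these three bounds.

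\section{Transient cost of learning via a single Lyapunov function}\label{sec:main}

\subsection{Algorithm and main results}
We first recall \textsc{BackPressure-UCB} (\textsc{BP-UCB}). Let $C_k(t)$ be the number of times server $k$ is selected before period $t$, and let $\hat\mu_k(t)$ and $\hat r_{k,n}(t)$ be the sample means of its outcomes (zero if there are none). Set $\Delta_k(t)=\sqrt{2\ln t/C_k(t)}$, with $\Delta_k(t)=\infty$ if $C_k(t)=0$. The optimistic estimates are
\[
\bar\mu_k(t)=\min\big(1,\hat\mu_k(t)+\Delta_k(t)\big),\qquad
\underline r_{k,n}(t)=\max\big(0,\hat r_{k,n}(t)-\Delta_k(t)\big).
\]
The true and optimistic weights of server $k$ are
\[
W_k(t)=\mu_kQ_{n(k)}(t)-\sum_{n\in\cN}r_{k,n}Q_n(t),\qquad
\bar W_k(t)=\bar\mu_k(t)Q_{n(k)}(t)-\sum_{n\in\cN}\underline r_{k,n}(t)Q_n(t).
\]
In both sums, only queues $n\in\cD_k^\circ$ contribute. The algorithm selects
\begin{equation}\label{eq:rule}
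\bm\sigma(t)\in\arg\max_{\bm\sigma\in\Sigma_t}\sum_{k\in\cK}\sigma_k\bar W_k(t),
\end{equation}
with ties broken arbitrarily. \textsc{MaxWeight-UCB} (\textsc{MW-UCB}) is this rule in a multi-queue system. \textsc{UCB}, which picks a server with the largest $\bar\mu_k(t)$ whenever the queue is nonempty, is this rule in a single-queue system.

Our bound involves the following quantity, which lies between one and two times the number $\sum_k(1+|\cD_k^\circ|)$ of unknown service and transition rates:
\[
d=\sum_{k\in\cK}d_k,\qquad\text{where } d_k=\Big(1+\sqrt{|\cD_k^\circ|}\Big)^2 .
\]

\begin{theorem}\label{thm:main}
For any queueing network with traffic slackness $\eps\in(0,1]$ and any horizon $T$, \textsc{BP-UCB} satisfies
\[
\frac1T\sum_{t=1}^T\E\|\Q(t)\|_1\le\frac{64\,dM\big(4+\ln(dM/\eps^2)\big)}{\eps}.
\]
\end{theorem}

\begin{corollary}\label{cor:flw}
The bounds \eqref{eq:flw-single}, \eqref{eq:flw-multi}, and \eqref{eq:flw-net} hold. More precisely, with $D=\sum_k|\cD_k|\le\MD$,
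\begin{align*}
\tclq(\textsc{UCB})&\le\big(256K+64K(\ln K+2\ln(1/\eps))\big)/\eps,\\
\tclq(\textsc{MW-UCB})&\le2^{8}KM\big(1+\ln(KM/\eps)\big)/\eps,\\
\tclq(\textsc{BP-UCB})&\le2^{11}DM\big(1+\ln(DM/\eps)\big)/\eps.
\end{align*}
\end{corollary}
\begin{proof}
Drop the nonnegative benchmark in \eqref{eq:tclq} and apply Theorem~\ref{thm:main}. A multi-queue system has $d=K$, and a single-queue system also has $M=1$. A network has $d\le4D$ because $|\cD_k|\ge1$. For the last two bounds, use $\ln(x/\eps^2)\le2\ln(x/\eps)$ for $x\ge1$, and $4+\ln4\le8$.
\end{proof}

The proof of Theorem~\ref{thm:main} uses three lemmas. The first is the key step. It concerns a process $X(t)$ whose square would drift down by $Y(t)$, up to noise $B(t)$, except that $X(t)$ is first pushed up by $Z(t)$. Pushes of total size $z$ then cost at most $2z^2$, whenever they occur.

\begin{lemma}\label{lem:potential}
Let $X(t),Y(t),Z(t),B(t)$ be nonnegative, bounded, $\cF_t$-measurable random variables with $X(1)=0$. Suppose that for all $t\le T$,
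\begin{equation}\label{eq:drift}
\E\big[X(t+1)^2\mid\cF_t\big]+Y(t)\le\big(X(t)+Z(t)\big)^2+B(t),
\end{equation}
and that $\sum_{t\le T}Z(t)\le z$ on every sample path, for a constant $z>0$. Then
\[
\sum_{t\le T}\E Y(t)\le2z^2+2\sum_{t\le T}\E B(t).
\]
\end{lemma}

In our application, the push is the amount by which the confidence width $w(t)$ of the chosen schedule exceeds $\eps/2$:
\begin{equation}\label{eq:width}
\beta_k(t)=\min\big(1,2\Delta_k(t)\big),\qquad
w(t)=\sum_{k\in\cK}\sigma_k(t)\sqrt{d_k}\,\beta_k(t),\qquad
Z(t)=\Big(w(t)-\frac\eps2\Big)^+ .
\end{equation}
Unlike estimation errors, widths depend only on selection counts, so their sum has a deterministic bound. The next two lemmas verify the two hypotheses of Lemma~\ref{lem:potential}.

\begin{lemma}\label{lem:drift}
Under \textsc{BP-UCB}, inequality \eqref{eq:drift} holds for all $t$ with $X(t)=\|\Q(t)\|_2$, $Y(t)=\eps\|\Q(t)\|_1$, $Z(t)$ as in \eqref{eq:width}, and a nonnegative, bounded, $\cF_t$-measurable $B(t)$ with $\E B(t)\le16dM$.
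\end{lemma}

\begin{lemma}\label{lem:width}
Let $c=32dM$. For any $T\ge2$ and every sample path, $\sum_{t\le T}Z(t)\le\sqrt{cT\ln(c/\eps^2)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $T=1$ is trivial since $\Q(1)=\bm0$. For $T\ge2$, Lemmas~\ref{lem:drift} and~\ref{lem:width} let us apply Lemma~\ref{lem:potential} with $z^2=cT\ln(c/\eps^2)$. Dividing by $T$ gives
\[
\frac{\eps}{T}\sum_{t\le T}\E\|\Q(t)\|_1\le64dM\ln\frac{32dM}{\eps^2}+32dM\le64dM\Big(4+\ln\frac{dM}{\eps^2}\Big),
\]
where the last step uses $\ln32+\frac12<4$.
\end{proof}

\subsection{Queue length bound for all horizons (Lemma~\ref{lem:potential})}
A push of size $Z$ raises $X^2$ by about $2XZ$, which is large when the queues are long. We offset this by adding each push to a denominator, whose growth also has more effect when $X$ is large.

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $H(t)=z+\sum_{\tau<t}Z(\tau)$ and consider the Lyapunov function $X(t)^2/H(t)$. By Cauchy--Schwarz,
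\[
\big(X(t)+Z(t)\big)^2\le\big(H(t)+Z(t)\big)\Big(\frac{X(t)^2}{H(t)}+Z(t)\Big).
\]
For $t\le T$, the factor $H(t)+Z(t)=H(t+1)$ is $\cF_t$-measurable and lies in $[z,2z]$. Dividing \eqref{eq:drift} by it gives
\[
\E\Big[\frac{X(t+1)^2}{H(t+1)}\,\Big|\,\cF_t\Big]+\frac{Y(t)}{2z}\le\frac{X(t)^2}{H(t)}+Z(t)+\frac{B(t)}{z}.
\]
Take expectations and sum over $t\le T$. The Lyapunov function starts at zero and is nonnegative, so $\frac1{2z}\sum_{t\le T}\E Y(t)\le z+\frac1z\sum_{t\le T}\E B(t)$.
\end{proof}

\subsection{One-period drift of \textsc{BP-UCB} (Lemma~\ref{lem:drift})}
Traffic slackness provides a feasible schedule of large weight, and optimism shows that the chosen schedule is almost as good.

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Fix $t$ and omit it from the notation.

\emph{A comparison schedule.} Multiplying \eqref{eq:slack} by $Q_n$ and summing over $n$ shows that some $\tilde{\bm\sigma}\in\Sigma$ has $\sum_k\tilde\sigma_kW_k\ge\bm\lambda\cdot\Q+\eps\|\Q\|_1$. Switch off its servers with $Q_{n(k)}<M$. This removes at most $M$ servers, each of weight $W_k\le Q_{n(k)}<M$, and leaves a schedule $\bm\sigma'\in\Sigma_t$. Hence
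\begin{equation}\label{eq:compare}
\sum_k\sigma'_kW_k\ge\bm\lambda\cdot\Q+\eps\|\Q\|_1-M^2.
\end{equation}

\emph{Optimism.} Call a rate $\mu_k$ or $r_{k,n}$ (with $n\in\cD_k^\circ$) \emph{misestimated} if it differs from its sample mean by more than $\Delta_k$. Let $F$ be the number of misestimated rates. The law of the process is unchanged if each server reads its outcomes from its own i.i.d.\ list, one entry per selection. By Hoeffding's inequality, an average of $j$ i.i.d.\ Bernoulli variables differs from its mean by more than $x$ with probability at most $2e^{-2jx^2}$, which equals $2t^{-4}$ for $x=\sqrt{2\ln t/j}$. A union bound over the values $1\le j<t$ of $C_k$, summed over at most $d$ rates, gives $\E F\le2dt^{-3}$.

In the identity
\[
\bar W_k-W_k=(\bar\mu_k-\mu_k)\,Q_{n(k)}+\sum_{n\in\cD_k^\circ}(r_{k,n}-\underline r_{k,n})\,Q_n,
\]
each coefficient lies in $[-1,1]$, and it lies in $[0,\beta_k]$ unless its rate is misestimated. Every $Q_n$ is at most $2Mt$, as a queue gains at most $1+M$ jobs per period. Also, $Q_{n(k)}+\sum_{n\in\cD_k^\circ}Q_n\le\sqrt{d_k}\,X$ by Cauchy--Schwarz. The rule \eqref{eq:rule} gives $\sum_k(\sigma_k-\sigma_k')\bar W_k\ge0$, and therefore
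\begin{equation}\label{eq:optimism}
\sum_k(\sigma'_k-\sigma_k)W_k\le\sum_k(\sigma_k-\sigma'_k)(\bar W_k-W_k)\le wX+2MtF.
\end{equation}

\emph{The drift.} By \eqref{eq:dynamics}, the increment $\bm\delta=\Q(t+1)-\Q(t)$ satisfies $\E[\Q\cdot\bm\delta\mid\cF_t]=\bm\lambda\cdot\Q-\sum_k\sigma_kW_k$. It is the sum of $\bm A$ and at most $M$ vectors of norm at most $\sqrt2$, so $\|\bm\delta\|_2^2\le2\MA+4M^2$. Expanding $\|\Q+\bm\delta\|_2^2$ and using \eqref{eq:compare} and \eqref{eq:optimism} yields
\begin{equation}\label{eq:B}
\E\big[X(t+1)^2\mid\cF_t\big]\le X^2+2wX-2\eps\|\Q\|_1+B,\qquad B:=2\MA+6M^2+4MtF.
\end{equation}
Since $w\le Z+\eps/2$ and $X\le\|\Q\|_1$, we have $2wX\le2ZX+\eps\|\Q\|_1$, and \eqref{eq:drift} follows. Finally, $\MA,M\le K\le d$ gives $\E B\le2\MA+6M^2+8dMt^{-2}\le16dM$.
\end{proof}

\subsection{Sum of excess confidence widths (Lemma~\ref{lem:width})}
We apply the usual square-root bound on widths only to the periods with $Z(t)>0$. The threshold $\eps/2$ then produces a cross term that cancels the dependence on $\ln T$.

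\begin{proof}[Proof of Lemma~\ref{lem:width}]
Let $s=\sum_{t\le T}Z(t)$. Since $\ln(c/\eps^2)\ge1$, we may assume $s>\sqrt{cT}$. Let $I=\{t\le T:Z(t)>0\}$ and $m=|I|\geq 1$. Suppose that server $k$ is selected in $m_k$ periods of $I$, so that $\sum_km_k\le Mm$. In the $j$-th of these periods, $C_k(t)\ge j-1$. As $8\ln T\ge1$, this gives
\[
\sum_{t\in I}\sigma_k(t)\beta_k(t)\le\sum_{j=1}^{m_k}\sqrt{\frac{8\ln T}{\max(j-1,1)}}\le\sqrt{32\,m_k\ln T}.
\]
Multiplying by $\sqrt{d_k}$, summing over $k$, and applying Cauchy--Schwarz, we get
\[
s+\frac{\eps m}{2}=\sum_{t\in I}w(t)\le\sqrt{32\ln T}\,\sum_k\sqrt{d_km_k}\le\sqrt{cm\ln T}.
\]
Squaring, dividing by $m$, and using $m\le T$ gives
\begin{equation}\label{eq:cross}
\frac{s^2}{T}+\eps s\le c\ln T.
\end{equation}
Because $\sqrt x\ge\ln x$ for all $x>0$, the assumption $s>\sqrt{cT}$ implies $\eps s\ge c\sqrt{\eps^2T/c}\ge c\ln(\eps^2T/c)$. Substituting this into \eqref{eq:cross} gives $s^2/T\le c\ln(c/\eps^2)$.
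\end{proof}

\begin{remark}
The same proof shows that the effect of learning fades. Inequality \eqref{eq:cross} holds whenever $s>0$, so we may also take $z=c\ln T/\eps$ in Lemma~\ref{lem:potential}. With $B$ from \eqref{eq:B}, this gives $\limsup_{T\to\infty}\frac1T\sum_{t\le T}\E\|\Q(t)\|_1\le(4\MA+12M^2)/\eps$, which does not depend on $d$.
\end{remark}

\section{Conclusions}
Dividing the quadratic Lyapunov function by the accumulated excess width gives one queue length bound for all horizons. It implies the three upper bounds \eqref{eq:flw-single}--\eqref{eq:flw-net} and improves their dependence on the size of the system. For a single queue, the result is tight up to the logarithm by the lower bound of \cite{FLW25}, which we recall in Appendix~\ref{app:lower}. We do not know whether the logarithm or the remaining factor $M$ is necessary for the best policy. Lemma~\ref{lem:potential} also needs a pathwise bound on the pushes, whereas the framework of \cite{FLW25} needs only moment bounds and covers policies with random exploration. Extending the lemma in that direction is a natural next step.

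\appendix
\section{The matching lower bound for a single queue}\label{app:lower}
For completeness, we prove \cite[Theorem 1]{FLW25}. Nothing above depends on it, and we claim no novelty here: the instance is that of \cite{FLW25} and the method is that of \cite{ACFS02}.

\begin{proposition}
Let $K\ge2^{14}$ and $\eps\in(0,1/4]$. For every policy that does not know the service rates, some single-queue system with $K$ servers and traffic slackness $\eps$ has $\tclq\ge K/(2^{14}\eps)$.
\end{proposition}
\begin{proof}
Let $\lambda=\frac12$ and $T=1+\lceil K/(2^9\eps^2)\rceil$. Under $\Pr_0$ all servers have rate $\frac12-\eps$, and under $\Pr_k$ the rate of server $k$ is raised to $\frac12+\eps$. The KL divergence between these two Bernoulli laws is $2\eps\ln\frac{1+2\eps}{1-2\eps}\le16\eps^2$. By the chain rule, the laws under $\Pr_0$ and $\Pr_k$ of the observations before period $t$ have $\mathrm{KL}\le16\eps^2\E_0C_k(t)$. Pinsker's inequality bounds their total variation distance by $\sqrt{\mathrm{KL}/2}$. Since $\sum_kC_k(t)\le t-1$, Jensen's inequality gives, for $t<T$,
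\[
\frac1K\sum_{k}\Pr\nolimits_k\{\sigma_k(t)=1\}\le\frac1K+\sqrt{\frac{8\eps^2(t-1)}{K}}\le\frac1K+\frac18\le\frac14.
\]
Averaged over $k$, the expected service in each period $t<T$ is thus at most $\frac12-\frac\eps2$, so $\frac1K\sum_k\E_kQ(t)\ge\eps(t-1)/2$ for $t\le T$. Hence some $k$ has $\frac1T\sum_{t\le T}\E_kQ(t)\ge\eps(T-1)/4\ge K/(2^{11}\eps)$. The policy that always uses server $k$ satisfies $\E Q(t+1)^2\le\E Q(t)^2-2\eps\E Q(t)+1$, so its expected time-averaged queue length is at most $1/(2\eps)$. The difference is at least $K/(2^{14}\eps)$.
\end{proof}

\end{document}
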